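\documentclass{article}
\usepackage{mathptmx,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\square$\bigskip}
\newcommand{\score}[1]{{\rm score}(#1)}
\newcommand{\prob}[3]{\smallskip

\noindent\textbf{Name:} #1

\noindent\textbf{Given:} #2

\noindent\textbf{Question:} #3
\smallskip}

\begin{document}
\sloppy

\title{One Tie Can Make Single-Peaked Nanson Elections Hard to Manipulate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitzsimmons and Hemaspaandra proved for several election systems that ties do not make manipulation harder in the standard single-peaked and single-plateaued models. We show that this does not extend to Nanson's rule, which repeatedly eliminates the candidates whose Borda score is below average. For single-peaked total orders, weighted coalitional manipulation of this rule is in P. With ties scored using max, manipulation in the nonunique-winner model is NP-complete for one unweighted manipulator, even when the other votes are single-peaked in the standard sense and together contain exactly one tied pair. More generally, if a tie is worth a fixed rational $\lambda\in[0,1]$ to each of the two candidates, the problem is in P for $\lambda\le 1/2$ and NP-complete for $\lambda>1/2$. In the latter case, weighted coalitional manipulation changes from P to NP-complete at five candidates for single-peaked votes and at four for single-plateaued votes.
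\end{abstract}

\section{Introduction}

A voter who can gain by misreporting her preferences still has to find the right vote. Since the work of Bartholdi, Tovey, and Trick~\cite{btt}, this task has been shown NP-hard for many election systems. Much of that hardness disappears when the electorate is single-peaked in the sense of Black~\cite{black48}, as was shown by Faliszewski et al.~\cite{fhhr} and Brandt et al.~\cite{bbhh} for votes without ties.

Ties can bring the hardness back~\cite{fh15,ml}. However, the known examples use relaxed notions of single-peakedness that allow majority cycles. Fitzsimmons and Hemaspaandra~\cite{fh16} therefore examined Black's own definition for votes with ties, along with single-plateaued preferences. In these two models, the polynomial-time cases of weighted manipulation for scoring rules, elimination veto (using min), and Copeland$^\alpha$ all stay in P. Both models also guarantee weak Condorcet winners. This suggests that the increase in complexity is an artifact of the relaxed definitions, and that their theorems should extend to other natural systems.

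We show where such an extension fails. Nanson's rule~\cite{nanson} has something in common with each of the three kinds of system above: it is built from a scoring rule, it proceeds by elimination, and for total orders it is Condorcet-consistent. It is easy to manipulate for single-peaked total orders. Our results, in the nonunique-winner model and with the axis given, are the following.

\begin{itemize}
\item For three of the four ways of scoring ties used in~\cite{fh16} (min, round down, and average), weighted manipulation stays in P in both models, for any number of candidates (Theorem~\ref{t:easy}).
\item For the fourth (max), \emph{one tied pair in one single-peaked vote} makes manipulation NP-complete, without weights and with only one manipulator (Theorem~\ref{t:main}). The same holds for every fixed rational tie value strictly between average and max.
\item For these hard tie values, we classify weighted manipulation for every fixed number of candidates (Theorem~\ref{t:fixed}).
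\end{itemize}

We know of no earlier natural system for which ties increase the complexity of manipulation in the standard model. The increase is also of a stronger kind than those in~\cite{fh15,ml}, which rely on a coalition with weights given in binary.

\section{Preliminaries}

An election has a candidate set $C$ and a collection of voters, possibly with positive integer weights. Each vote is a \emph{weak order}, written with $>$ for preference and $\sim$ for a tie. A \emph{total order} has no ties, a \emph{top order} has ties only in its last group, and a \emph{bottom order} has ties only in its first group.

The \emph{margin} $D(c,d)$ is the weight of the voters with $c>d$ minus the weight of those with $d>c$. We say that $c$ \emph{beats} $d$ if $D(c,d)>0$. A \emph{weak Condorcet winner} is a candidate whom nobody beats.

\subsection{Election System Definitions}

Fix a rational $\lambda\in[0,1]$. In Borda \emph{using $\lambda$}, a vote gives $c$ one point for each candidate below $c$ and $\lambda$ points for each other candidate tied with $c$. The values $0$, $1/2$, and $1$ give the extensions \emph{min}, \emph{average}, and \emph{max} of~\cite{fh15,fh16}. Their remaining extension, \emph{round down}, gives $c$ one point for each indifference class below $c$. By an \emph{extension} we mean round down or some $\lambda$.

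\smallskip
\noindent\textbf{Nanson:} Start with $X=C$. In each round, restrict the votes to $X$, compute the Borda scores, and remove from $X$ all candidates whose score is strictly below the average. When a round removes nobody, the members of $X$ win.
\smallskip

This is the version studied by Narodytska, Walsh, and Xia~\cite{nwx}. We write Nanson$^{\le}$ for the version that also removes candidates with exactly the average score, unless all scores are equal.

The \emph{surplus} of a candidate on $X$ is its score minus the average score. Surpluses add over votes, and Nanson removes the candidates with negative surplus. Throughout, let $\kappa=2\lambda-1$. Using $\lambda$, a vote on $n$ candidates with $t$ tied pairs has average score
\begin{equation}\label{e:avg}
\frac{n-1}{2}+\frac{\kappa t}{n}.
\end{equation}
Using round down the average is at most $(n-1)/2$. The scores from one vote lie in $[0,n-1]$. So one vote contributes at most $n-1$ in absolute value to a surplus, and if $\kappa\ge0$ it contributes at most $(n-1)/2$. For total orders, the surplus of $c$ on $X$ is $\frac12\sum_{d\in X}D(c,d)$.

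\subsection{Election Problems}

We use the weighted manipulation problem of Conitzer, Sandholm, and Lang~\cite{csl}.

\prob{Nanson CWCM}{Candidates $C$, weighted nonmanipulators with their votes, the weights of the manipulators, and $p\in C$.}{Can the manipulators choose votes that make $p$ a Nanson winner?}

\emph{Nanson CM} is the case of one manipulator and unit weights, with the votes listed one by one. Unless we say otherwise, $p$ need not be the only winner. As in~\cite{walsh,fh16}, the axis is part of the input, and the restriction on votes applies to the manipulators too. All of these problems are in NP.

\subsection{Computational Complexity}

We reduce from two NP-complete problems~\cite{karp}.

\prob{Vertex Cover}{A graph on $\{1,\dots,n\}$, $n\ge1$, and an integer $k$, $0\le k\le n$.}{Is there a set of at most $k$ vertices that meets every edge?}

\prob{Partition}{Positive integers $k_1,\dots,k_s$ with sum $2K$.}{Does some subcollection have sum $K$?}

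\section{Models of Single-Peaked Preferences}

An \emph{axis} $L$ orders the candidates from left to right. Its leftmost and rightmost candidates are the \emph{ends}, and the others are \emph{inner}.

\begin{definition}[\cite{black48,black58}]
A vote is single-plateaued with respect to $L$ if its most preferred candidates form an interval of $L$ (the plateau), and its preference strictly decreases as one moves away from the plateau in either direction. It is single-peaked if in addition the plateau is a single candidate (the peak).
\end{definition}

Tied candidates thus lie either on the plateau or on opposite sides of it. Restricting to a subset of the candidates preserves single-plateauedness, and restricting to an interval of $L$ preserves single-peakedness. A total order is single-peaked exactly when each of its initial segments is an interval.

\subsection{Social Choice Properties}

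Let $c\,L\,d\,L\,e$. In a single-plateaued vote, $c>d$ implies $c>e$, and $c\sim d$ rules out $e>c$. Together with the mirror statements this gives
\begin{equation}\label{e:mono}
D(c,d)\le D(c,e)\le D(d,e).
\end{equation}
In particular, beating is transitive, and a candidate who is beaten at all is beaten by a neighbor on the axis.

We need a converse to~(\ref{e:mono}). Characterizations of this kind are due to Spanjaard and Weng~\cite{sw} and Smeulders~\cite{smeulders}. We include a proof of the form we use.

\begin{lemma}\label{l:realize}
Let $F:C\times C\to\{-B,\dots,B\}$ be antisymmetric, with $F(c,d)\le F(c,e)\le F(d,e)$ whenever $c\,L\,d\,L\,e$. In time polynomial in $B$ and $\|C\|$ we can construct $2B$ single-peaked total orders that, for every $X\subseteq C$, give each $c\in X$ surplus $\sum_{d\in X}F(c,d)$ on $X$.
\end{lemma}

\begin{proofs}
For each integer $\theta$ with $-B<\theta\le B$, define a vote as follows: for $c\,L\,d$, put $c>d$ if $F(c,d)\ge\theta$, and $d>c$ otherwise. Consider an interval with ends $\ell\,L\,r$. If $F(\ell,r)\ge\theta$ then $r$ is below all its other members, and otherwise $\ell$ is. Removing ends one at a time shows that the vote is a single-peaked total order. Exactly $B+F(c,d)$ of the votes have $c>d$, so $D=2F$.
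\end{proofs}

The next lemma describes when Nanson stops.

\begin{lemma}\label{l:stop}
Consider a round on $X$ with single-plateaued votes and any extension. If both ends of $X$ survive, then all of $X$ survives and all margins within $X$ are $0$.
\end{lemma}

\begin{proofs}
Let $X$ be $c_1\,L\cdots L\,c_n$ with $n\ge2$. We claim that every vote satisfies
\begin{equation}\label{e:chord}
(n-1)\,\score{c_i}\ge(n-i)\,\score{c_1}+(i-1)\,\score{c_n}.
\end{equation}
By symmetry assume that $c_n$ is not above $c_1$. The claim is then clear unless $c_1>c_i$. In that case $c_i$ is to the right of the plateau, so $c_i>\dots>c_n$ and $c_n$ is uniquely last. Hence $\score{c_i}\ge n-i$ and $\score{c_n}=0$, while $\score{c_1}\le n-1$. This proves~(\ref{e:chord}).

Sum~(\ref{e:chord}) over the votes. If both ends have nonnegative surplus then so does everyone, so all surpluses are $0$ and~(\ref{e:chord}) is tight in every vote. The scores of each vote are then an affine function of $i$. So each vote either ties all of $X$ or ranks $X$ along the axis in one of the two directions. The two directions have equal weight because the surpluses are $0$. Hence all margins are $0$.
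\end{proofs}

For single-peaked total orders, Nanson elects the weak Condorcet winners (see~\cite{bbhh}). This often remains true with ties.

\begin{lemma}\label{l:wcw}
Suppose that the votes are single-plateaued, and that we use round down, or we use $\lambda\le1/2$, or all votes are top orders. Then the Nanson winners are exactly the weak Condorcet winners.
\end{lemma}

\begin{proofs}
Consider a round on $X$ with $\|X\|\ge2$. Let $c\in X$ have $i$ members of $X$ to its left and $j$ to its right. By symmetry let $j\ge i$, and let $d$ be the right neighbor of $c$ in $X$. We show that a vote, restricted to $X$, gives $c$ a surplus of at least
\begin{equation}\label{e:local}
\tfrac{j-i}{2}\ \text{ if } c>d,\qquad 0\ \text{ if } c\sim d,\qquad -\tfrac{j-i}{2}\ \text{ if } d>c.
\end{equation}
If $c\sim d$, then $c$ is on the plateau and has the highest score. If $c>d$, the vote decreases strictly from $c$ to the right end, so $\score{c}\ge j$. Similarly, $d>c$ gives $\score{c}\ge i$. This proves~(\ref{e:local}) whenever the average is at most $(i+j)/2$.

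The only remaining case is $\lambda>1/2$ and a top order that is neither total nor completely tied. Its only tie is between the two ends, in last place, and raises the average by $\kappa/\|X\|\le\lambda$. Our bounds on $\score{c}$ also improve by at least $\lambda$, since $c$ is either above both ends or one of the tied ends.

By~(\ref{e:local}), the total surplus of $c$ is at least $\frac{j-i}{2}D(c,d)$. So a weak Condorcet winner is never removed. By transitivity, every other candidate is beaten by a weak Condorcet winner, and so by Lemma~\ref{l:stop} is absent from the final set.
\end{proofs}

\begin{example}
\normalfont
The conclusion fails for weak orders using max. On the axis $a\,L\,b\,L\,c\,L\,d$, take eight votes $(a>b>c>d)$ and seven votes $(c>b\sim d>a)$. The scores of $a,b,c,d$ are $24,30,29,14$, with average $24.25$. So $a$ is removed, although a majority ranks $a$ first.
\end{example}

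\section{Computational Results}

For unrestricted total orders, Nanson CM is NP-complete~\cite{nwx}. Under the hypotheses of Lemma~\ref{l:wcw}, even CWCM is easy.

\begin{theorem}\label{t:easy}
Using round down or $\lambda\le1/2$, Nanson CWCM is in P for single-peaked and for single-plateaued top orders, bottom orders, and weak orders. For single-peaked total orders, and for top orders in both models, it is in P for every extension. The number of candidates may be unbounded.
\end{theorem}

\begin{proofs}
Let all manipulators cast a single-peaked total order with $p$ first. This maximizes $D(p,c)$ for all $c$ at once. By Lemma~\ref{l:wcw}, it succeeds if any manipulation does.
\end{proofs}

For every other extension, a single tie is enough for hardness.

\begin{theorem}\label{t:main}
Fix a rational $\lambda\in(1/2,1]$. Nanson CM using $\lambda$ is NP-complete for single-peaked weak orders, even if one nonmanipulator has exactly one tied pair and all other nonmanipulators have total orders. The same holds for single-plateaued weak orders and single-plateaued bottom orders.
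\end{theorem}

The election we build is decided in four rounds. In round~1 the manipulator selects a set of candidates that encodes a proposed vertex cover. In round~2 each of several test candidates survives if that set fails its test. In round~3 a candidate $y$ survives if at least two tests have failed. The only tie involves $y$, and if $y$ is still present in round~4, the tie lifts the average just above the score of $p$. The main difficulty is that by~(\ref{e:mono}) the margins must be monotone along the axis, so they cannot be chosen independently as in the unrestricted case.

\medskip
\begin{proofs}
We reduce from Vertex Cover.

\smallskip
\noindent\emph{Step 1: monotone tests.}
Let $A=\{a_1,\dots,a_{2n}\}$. For a function $w$ on $A$ and $A'\subseteq A$, write $w(A')=\sum_{a\in A'}w(a)$. Let $\nu(a_{2i-1})=\nu(a_{2i})=i$ and $\sigma=n(n+1)/2$. For a vertex set $J$, let $\chi_J$ be the indicator function of $\{a_{2i}: i\in J\}$. Consider the conditions
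\[
\begin{array}{lll}
\|A'\|\le n, & \nu(A')\le\sigma, & (\nu+\chi_{\{1,\dots,n\}})(A')\le\sigma+k,\\[2pt]
\|A'\|\ge n, & \nu(A')\ge\sigma, & (\nu+\chi_e)(A')\ge\sigma+1\ \text{ for each edge } e.
\end{array}
\]
If $A'$ satisfies them all, then $\{i: a_{2i}\in A'\}$ is a vertex cover of size at most $k$. Conversely, given such a cover, we satisfy them all by taking $a_{2i}$ for each $i$ in the cover and $a_{2i-1}$ for each other $i$.

Number the conditions in the first line $2,3,4$ and those in the second line $5,\dots,q$. Condition $j$ compares some $w_j(A')$ with some $t_j\le n(n+1)$, where $w_j$ is nondecreasing along $a_1,\dots,a_{2n}$ and has values in $\{1,\dots,n+1\}$. Let \emph{test $j$} be the same comparison for
\[
W_j=w_j+j(n+1),\qquad T_j=t_j+j(n+1)n.
\]
Tests 2 and 5 still force $\|A'\|=n$, and for such $A'$ each test is equivalent to its condition. We add a test 1 that always fails: $W_1(A')\le T_1$, with $W_1\equiv n+2$ and $T_1=-1$. Thus \emph{the graph has a vertex cover of size at most $k$ if and only if some $A'$ fails only test 1.}

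With $\mu=5(n+1)$ and $\beta=(q+1)(n+1)$, we have $|T_j|\le n\beta$ and, pointwise,
\begin{equation}\label{e:nest}
2\le W_1\le\dots\le W_4\le\mu\le W_5\le\dots\le W_q\le\beta.
\end{equation}

\smallskip
\noindent\emph{Step 2: the candidates and the tie.}
Let $s=2n+q$, $R=3\beta s$, and $N=4R(s+1)$. There are $m=N+s+4$ candidates, in the following order on the axis:
\[
\ell_1,\ \ell_2,\ \underbrace{y,z_1,\dots,z_{N-2},p}_{Z},\
\underbrace{c_1,\dots,c_4,\ a_1,\dots,a_{2n},\ c_5,\dots,c_q}_{O},\ r_2,\ r_1.
\]
So $\|Z\|=N$ and $\|O\|=s$. The test candidate $c_j$ represents test $j$. The vote with the tie is
\[
\tau=(z_1>y\sim z_2>z_3>\dots>p>\dots>r_1>\ell_2>\ell_1),
\]
where the part from $z_3$ to $r_1$ follows the axis. It is single-peaked. For bottom orders, begin $\tau$ with $y\sim z_1>z_2$ instead. Let $U$ be the collection consisting of $\tau$ alone, and let $Q=2m(\|U\|+1)$. (We will change $U$ in Theorem~\ref{t:odd}.)

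\smallskip
\noindent\emph{Step 3: the other nonmanipulators.}
We define an antisymmetric function $F$. For $c\,L\,d$ in $Z\cup O$, the value $F(c,d)$ is given by the following table, with the one exception $F(y,z_1)=-3$.
\[
\begin{array}{l|cccc}
 & d\in Z & d\in\{c_1,\dots,c_4\} & d\in A & d=c_j,\ j\ge5\\ \hline
c\in Z & 0 & 2 & 2 & 2\\
c=c_i,\ i\le4 & & 2 & W_i(d) & \mu\\
c\in A & & & \mu & W_j(c)\\
c\in\{c_5,\dots,c_q\} & & & & \beta
\end{array}
\]
By~(\ref{e:nest}) and the monotonicity of each $W_j$, these values are nondecreasing in each argument.

The four outermost candidates will set the elimination thresholds. For $a\in A$, let $\eta(a)\in[-1,1]$ be a multiple of $1/Q$, to be fixed in Step~5. Define $\varepsilon=0$ on $Z$ and
\begin{align*}
\varepsilon(a)&=\textstyle\eta(a)-\frac12\sum_{d\in O}F(a,d) &&\text{for } a\in A,\\
\varepsilon(c_j)&=\textstyle-\frac12-\sum_{i=1}^qF(c_j,c_i)-T_j &&\text{for } j\le4,\\
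\varepsilon(c_j)&=\textstyle-\frac12-\sum_{i=1}^qF(c_j,c_i)+T_j &&\text{for } j\ge5.
\end{align*}
Then $|\varepsilon|\le R$. Let $\rho=0$ on $Z$, and let $\rho(c)=i$ if $c$ is the $i$th candidate of $O$ from the left. For $c\in Z\cup O$ put
\begin{align*}
g(c)&=N/2+N\cdot[c\text{ is left of }A]-2R\rho(c)+\varepsilon(c),\\
h(c)&=N/2+N\cdot[c\text{ is right of }A]+2R\rho(c),
\end{align*}
where a bracket is $1$ if its statement is true and $0$ otherwise. Along the axis $g$ is nonincreasing, because $|\varepsilon|\le R$, and $h$ is nondecreasing. Both have values in $[R,2N]$. Moreover,
\begin{equation}\label{e:gh}
g+h=N+\varepsilon\ \text{ on } A,\qquad g+h=2N+\varepsilon\ \text{ on the rest of } Z\cup O.
\end{equation}
For $i,j\in\{1,2\}$ and $c\in Z\cup O$, set
\begin{gather*}
F(\ell_i,c)=-g(c),\qquad F(c,r_j)=h(c),\qquad F(\ell_i,r_j)=0,\\
F(\ell_1,\ell_2)=-2Nm,\qquad F(r_2,r_1)=2Nm.
\end{gather*}
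The values within $Z\cup O$ lie in $[-3,\beta]$, the functions $-g$ and $h$ are nondecreasing, and
\[
-2Nm\le-g\le-3\le0\le\beta\le h\le2Nm.
\]
So over all pairs $c\,L\,d$, the value $F(c,d)$ is nondecreasing in each argument. Also $QF$ is integral and polynomially bounded. The nonmanipulators are $U$ together with the total orders that Lemma~\ref{l:realize} gives for $QF$.

\smallskip
\noindent\emph{Step 4: the first three rounds.}
Let the manipulator cast any weak order. In a round on $X$, write $E(c)=\sum_{d\in X}F(c,d)$. The surplus of $c$ is $Q\,E(c)$ plus the contribution of $U$ and the manipulator, which is less than $Q/2$ in absolute value. So whenever $|E(c)|\ge1/2$, the surplus is nonzero and has the sign of $E(c)$. For $c\in O$, note that $Z$ contributes $-2N$ to $E(c)$ while all of $Z$ is present, and that $O\cap X$ contributes at most $R$ in absolute value.

\emph{Round 1.} We have $E(\ell_1),E(r_1)\le-2Nm$ and $E(\ell_2),E(r_2)\ge2Nm-2N(m-4)=8N$. The four outermost candidates contribute $2(g+h)$ to everyone else. By~(\ref{e:gh}), $E\ge4N-3$ on $Z$, $E(c_j)\ge2N-3R$ for all $j$, and
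\begin{equation}\label{e:eta}
E(a)=2(N+\varepsilon(a))-2N+\sum_{d\in O}F(a,d)=2\eta(a)\qquad\text{for } a\in A.
\end{equation}
So $\ell_1$ and $r_1$ are removed, some set $A'\subseteq A$ survives, and all other candidates outside $A$ survive.

\emph{Round 2.} Now $E(\ell_2),E(r_2)\le-R$, and these two candidates contribute $g+h$ to everyone else. So $E\ge2N-3$ on $Z$ and $E\le-N+2R$ on $A'$. By the choice of $\varepsilon(c_j)$,
\[
E(c_j)=\begin{cases}W_j(A')-T_j-\frac12&\text{if } j\le4,\\[2pt] T_j-W_j(A')-\frac12&\text{if } j\ge5.\end{cases}
\]
The survivors are therefore $Z\cup\Phi$, where $\Phi=\{c_j: A'\text{ fails test } j\}$. Note that $c_1\in\Phi$.

\emph{Round 3.} We have $E\le-2N+R$ on $\Phi$, $E\ge2$ on $Z-\{y\}$, and $E(y)=2\|\Phi\|-3$. So round~4 takes place on $Z-\{y\}$ if $A'$ fails only test~1, and on $Z$ otherwise.

\smallskip
\noindent\emph{Step 5: the manipulator can select any $A'$.}
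Let $b_1,b_2,\dots$ be the candidates to the left of $A$, listed from right to left. There are more than $6n$ of them. For $A'\subseteq A$, define a total order $v(A')$ that starts with $2n$ blocks of four candidates. Block $i$ is
\[
a_i>b_{3i-2}>b_{3i-1}>b_{3i}\ \text{ if } a_i\in A',\qquad
b_{3i-2}>b_{3i-1}>b_{3i}>a_i\ \text{ otherwise.}
\]
Next come the remaining $b$'s in order, and then the candidates to the right of $A$ from left to right. Every initial segment is an interval, so $v(A')$ is single-peaked.

Let $\pi_i$ be the first-round surplus that $a_i$ gets from $U$ together with one total order that has $a_i$ in position $4i-3$. This number does not depend on $\eta$, and $|\pi_i|<Q/2$. Let $\delta_i$ be the integer with $0<2\delta_i+\pi_i\le2$, and set $\eta(a_i)=\delta_i/Q\in[-1,1]$. This completes the construction, which takes polynomial time.

Suppose that the manipulator votes $v(A')$. By~(\ref{e:eta}), the first-round surplus of $a_i$ is $2\delta_i+\pi_i>0$ if $a_i\in A'$, and $2\delta_i+\pi_i-3<0$ otherwise. So the survivors in $A$ are exactly $A'$.

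\smallskip
\noindent\emph{Step 6: the fourth round.}
Suppose that a vertex cover of size at most $k$ exists. Let the manipulator vote $v(A')$ for a set $A'$ that fails only test~1. Then round~4 takes place on $Z-\{y\}$. On this set $F$ is zero, and $\tau$ and $v(A')$ are opposite total orders. All surpluses are $0$, and $p$ is a winner.

Suppose that no such cover exists. Then round~4 takes place on $Z$, whatever the manipulator does. Here $E(p)=0$. On $Z$, the vote $\tau$ has one tied pair and ranks $p$ uniquely last, so by~(\ref{e:avg}) it gives $p$ surplus $-(N-1)/2-\kappa/N$. The manipulator gives $p$ surplus at most $(N-1)/2$. Since $\kappa>0$, $p$ is removed.
\end{proofs}

In this construction $p$ shares the victory, and it matters that candidates with exactly the average score survive. With more ties, both features can be avoided. For comparison, an odd number of single-peaked total orders always has a candidate who beats all others. That candidate has positive surplus as long as a rival remains, and so is the unique winner under both Nanson and Nanson$^{\le}$. The tie-free versions of the following problems are therefore in P.

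\begin{theorem}\label{t:odd}
Fix a rational $\lambda\in(1/2,1]$. For both Nanson and Nanson$^{\le}$ using $\lambda$, and in both the unique-winner and the nonunique-winner model, CM is NP-complete for single-peaked weak orders, even if the total number of voters is odd and each nonmanipulator has at most one tied pair.
\end{theorem}

\begin{proofs}
In the previous proof, let $U$ consist of $t=\lceil N^2/\kappa\rceil$ copies of $\tau$ and $t$ copies of the total order that follows the axis from right to left. The total number of voters is then odd. Steps 3--5 apply to both versions of the rule, since every surplus whose sign we used is nonzero.

If a cover exists, the manipulator reaches $Z-\{y\}$ as before. On every subset of this set the nonmanipulators' contributions cancel, and the manipulator's total order has $p$ first. So $p$ is the unique winner. Otherwise round~4 takes place on $Z$, where the surplus of $p$ is at most $(N-1)/2-t\kappa/N<0$.
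\end{proofs}

For Nanson$^{\le}$, the comparison with total orders does need an odd number of voters. Replace $y\sim z_2$ by $z_2>y$ in the proof of Theorem~\ref{t:main}. On $Z$, the surplus of $p$ is then at most $0$ and that of $y$ is negative, so Nanson$^{\le}$ removes $p$. Nothing changes on $Z-\{y\}$. Hence Nanson$^{\le}$ CM is NP-complete already for single-peaked total orders.

\subsection{Results for a Fixed Number of Candidates}

The results of~\cite{fh16} on scoring rules and elimination veto concern weighted voters and a fixed number of candidates. Together with Theorem~\ref{t:easy}, the next theorem settles Nanson in that setting for all their extensions and types of votes, in both of our models. (Single-peaked bottom orders are just total orders.)

\begin{theorem}\label{t:fixed}
Fix a rational $\lambda\in(1/2,1]$ and consider $m$-candidate Nanson CWCM using $\lambda$.
\begin{enumerate}
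\item For single-peaked weak orders, it is in P for $m\le4$ and NP-complete for $m\ge5$.
\item For single-plateaued bottom orders and weak orders, it is in P for $m\le3$ and NP-complete for $m\ge4$.
\end{enumerate}
\end{theorem}

We first determine the winners in the two largest easy cases.

\begin{lemma}\label{l:small}
Let $\lambda>1/2$. Consider single-plateaued votes on three candidates or single-peaked votes on four, and let $Y$ be the set that survives round~1. An end wins if and only if it is a weak Condorcet winner and is in $Y$. An inner candidate wins if and only if everyone who beats it is an end outside $Y$.
\end{lemma}

\begin{proofs}
First, the winners are the weak Condorcet winners of the election restricted to $Y$. If $Y$ contains both ends, this is Lemma~\ref{l:stop}. Otherwise $\|Y\|\le2$, or $Y$ is an interval of three candidates and the votes are single-peaked. Either way the restricted votes are top orders, and Lemma~\ref{l:wcw} applies.

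Second, an inner candidate that no inner candidate beats is in $Y$. For three candidates this follows from~(\ref{e:chord}). For the axis $a\,L\,b\,L\,c\,L\,d$, by symmetry it suffices to show that the surplus of $b$ is at least $D(b,c)/2$. Total orders satisfy this by~(\ref{e:local}). Any other vote has peak $b$ or $c$, exactly one tied pair, and average at most $7/4$. If the peak is $b$, the surplus of $b$ is at least $5/4$. If the peak is $c$, then $d$ is tied with $a$ or $b$, so $\score{b}\ge3/2$ and the surplus of $b$ is at least $-1/4$.

These two facts give both ``if'' directions. They also show, by transitivity, that a candidate beaten by an inner candidate is beaten by a member of $Y$, and so loses. This gives the ``only if'' directions, since an end that is beaten at all is beaten by its inner neighbor.
\end{proofs}

\noindent{\bf Proof of Theorem~\ref{t:fixed}.}\hspace*{1em}\emph{The P cases.}
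Votes on at most two candidates and single-peaked votes on three are top orders, so only the cases of Lemma~\ref{l:small} remain. If $p$ is an end, the total order with $p$ first maximizes both its margins and its surplus, and so is optimal for every manipulator.

If $p$ is inner, let all manipulators rank $p$ uniquely first. If this makes $p$ a weak Condorcet winner, then $p$ wins. Otherwise a neighbor $a$ of $p$ beats $p$ under every manipulation. If $a$ is inner, $p$ cannot win. If $a$ is an end, then $p$ beats all other candidates by~(\ref{e:mono}), so $p$ wins exactly when $a$ is removed in round~1. It is then optimal for all manipulators to cast a permitted vote that minimizes the surplus of $a$.

\smallskip
\noindent\emph{The smallest hard cases.}
We reduce from Partition. For $m=5$, take the axis $e\,L\,w\,L\,p\,L\,c\,L\,d$ and the four single-peaked votes below. For $m=4$, delete $c$, which leaves single-plateaued bottom orders. The table lists first-round surpluses, with $h=(m-1)/2$ and $\gamma=2+\lambda-h-\kappa/m$.
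\[
\begin{array}{l|ccccc}
 & e & w & p & c & d\\ \hline
v_1:\ w>p>c>d>e & -h & h & h-1 & 0 & 1-h\\
v_2:\ w>p>c>e>d & 1-h & h & h-1 & 0 & -h\\
v_3:\ c>p\sim d>w>e & -h-\frac{\kappa}{m} & 1-h-\frac{\kappa}{m} & \gamma & 2-\frac{\kappa}{5} & \gamma\\
v_4:\ d>c>p>w>e & -h & 1-h & 2-h & 1 & h
\end{array}
\]
We have $\gamma\in(1/2,4/5]$ for $m=5$ and $\gamma\in(1,5/4]$ for $m=4$, so $\gamma<h$. Let $X=C-\{e\}$ and $n=m-1$, and put
\[
t=20K,\qquad x=2t+\frac{\kappa(2t-1)}{n(n-1)},\qquad x'=(1-h)x+(\gamma+h)t.
\]
Then $2t<x<7t/3$ and $0<x'<x$. The nonmanipulators cast $v_1,v_2,v_3,v_4$ with weights $x-x'$, $x'$, $t-K$, $t-K$. The manipulators have weights $k_1,\dots,k_s$. (Multiplying all weights by a common denominator makes them integers and changes no outcome.)

Let $V^*$ be the profile in which $v_3$ and $v_4$ each receive additional weight $K$ in place of the manipulators. In $V^*$ the first-round surplus of $d$ is $0$, that of $e$ is at most $-t$, and all others are at least $t$. On $X$, the surplus of $w$ in $V^*$ is
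\[
\frac{n-1}{2}(x-2t)-\frac{\kappa t}{n}=-\frac{\kappa}{2n}.
\]
Under any manipulation, each surplus is within $2K\cdot2(m-1)<t$ of its value in $V^*$. So round~1 always leaves $X$ or $X-\{d\}$. Since $x>2t$, the votes $v_1$ and $v_2$ form a majority. So $w$ beats everyone, and $p$ beats everyone except $w$.

If $d$ is removed in round~1, the restricted votes are top orders, and $w$ wins alone by Lemma~\ref{l:wcw}. Otherwise Lemma~\ref{l:small} applies to $X$. Thus $p$ wins if and only if $d$ survives round~1 and $w$ has negative surplus on $X$. Both hold in $V^*$, so a partition gives a successful manipulation.

For the converse, we claim that every permitted vote other than $v_3$ gives $w$ surplus at least $-(n-1)/2$ on $X$. This is clear if the vote has no tie on $X$ or ties all of $X$. Otherwise it has exactly one tied pair in $X$. If that pair contains $w$, then $\score{w}\ge\lambda\ge\kappa/n$, and the claim follows from~(\ref{e:avg}). The only other possible pair is $p\sim d$, and then the vote is $v_3$.

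Now let $u$ be the total weight of the manipulators who vote $v_3$. No vote gives $d$ surplus more than $h$ in round~1. Comparing with $V^*$, the first-round surplus of $d$ is at most $(K-u)(h-\gamma)$, and the surplus of $w$ on $X$ is at least $(K-u-\frac12)\kappa/n$. If $p$ wins, then $K-\frac12<u\le K$. So $u=K$ and a partition exists.

\smallskip
\noindent\emph{More candidates.}
To reach a larger $m$, add dummy candidates on the right of the axis. Let $W$ be the total weight so far, including the manipulators. Add two nonmanipulators of weight $mW$ who rank the original candidates along the axis in opposite directions. All nonmanipulators rank the dummies last, from left to right.

While a dummy remains, the two new voters together give each original candidate surplus at least $mW$, and give the rightmost remaining dummy surplus at most $-mW$. The other voters contribute less than $mW$ in absolute value. So all dummies are removed before any original candidate is. From then on the two new votes cancel. Permitted votes restrict to permitted votes on the original candidates, and each of the latter extends by appending the dummies. So the answer is unchanged.\hfill$\square$

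\section{Related Work}

The closest work is that of Fitzsimmons and Hemaspaandra~\cite{fh16}, whose models and extensions we use. They do not consider Nanson, so our results limit how far their theorems generalize and do not contradict them. The earlier increases in complexity are due to Fitzsimmons and Hemaspaandra~\cite{fh15}, for Borda using max, and to Menon and Larson~\cite{ml}, for several systems. Both papers use top orders that are not single-plateaued. For single-plateaued top orders, Nanson remains easy by Theorem~\ref{t:easy}.

For unrestricted total orders, Narodytska, Walsh, and Xia~\cite{nwx} proved that Nanson is hard for one manipulator, and that weighted manipulation is in P for three candidates and NP-complete for four. Letting one voter encode a solution by deciding which borderline candidates are eliminated is an idea from their work and from that of Bartholdi and Orlin~\cite{bo} on STV. What our reduction adds is a way to check the solution using only monotone margins, and to let one tie determine the outcome.

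Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{fhh} showed that one voter who violates single-peakedness can make weighted manipulation of scoring rules NP-complete. Theorem~\ref{t:main} also has one exceptional voter, but that voter is single-peaked as well.

\section{Conclusions}

Neither the standard single-peaked model nor the single-plateaued model prevents ties from making manipulation harder. For Nanson, the dividing line is whether a tied pair receives more points in total than an untied pair. If it does not, manipulation stays in P. If it does, one tied pair among the nonmanipulators' votes makes manipulation NP-complete, although beating is still transitive and weak Condorcet winners still exist. Our hardness results for ties all need $\lambda>1/2$. We leave open whether some other natural system becomes hard to manipulate in the standard model when ties are scored using min, round down, or average.

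\begin{thebibliography}{99}\small
\bibitem{bo} J.~Bartholdi and J.~Orlin. Single transferable vote resists strategic voting. \emph{Social Choice and Welfare}, 8(4), 1991.
\bibitem{btt} J.~Bartholdi, C.~Tovey, and M.~Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare}, 6(3), 1989.
\bibitem{black48} D.~Black. On the rationale of group decision-making. \emph{Journal of Political Economy}, 56(1), 1948.
\bibitem{black58} D.~Black. \emph{The Theory of Committees and Elections}. Cambridge University Press, 1958.
\bibitem{bbhh} F.~Brandt, M.~Brill, E.~Hemaspaandra, and L.~Hemaspaandra. Bypassing combinatorial protections: Polynomial-time algorithms for single-peaked electorates. \emph{JAIR}, 53, 2015.
\bibitem{csl} V.~Conitzer, T.~Sandholm, and J.~Lang. When are elections with few candidates hard to manipulate? \emph{Journal of the ACM}, 54(3), 2007.
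\bibitem{fhh} P.~Faliszewski, E.~Hemaspaandra, and L.~Hemaspaandra. The complexity of manipulative attacks in nearly single-peaked electorates. \emph{Artificial Intelligence}, 207, 2014.
\bibitem{fhhr} P.~Faliszewski, E.~Hemaspaandra, L.~Hemaspaandra, and J.~Rothe. The shield that never was: Societies with single-peaked preferences are more open to manipulation and control. \emph{Information and Computation}, 209(2), 2011.
\bibitem{fh15} Z.~Fitzsimmons and E.~Hemaspaandra. Complexity of manipulative actions when voting with ties. In \emph{ADT}, 2015. arXiv:1506.04722.
\bibitem{fh16} Z.~Fitzsimmons and E.~Hemaspaandra. Modeling single-peakedness for votes with ties. arXiv:1604.08191, 2016.
\bibitem{karp} R.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, 1972.
\bibitem{ml} V.~Menon and K.~Larson. Reinstating combinatorial protections for manipulation and bribery in single-peaked and nearly single-peaked electorates. In \emph{AAAI}, 2016. arXiv:1511.08141.
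\bibitem{nanson} E.~Nanson. Methods of election. \emph{Transactions and Proceedings of the Royal Society of Victoria}, 19, 1882.
\bibitem{nwx} N.~Narodytska, T.~Walsh, and L.~Xia. Manipulation of Nanson's and Baldwin's rules. In \emph{AAAI}, 2011. arXiv:1106.5312.
\bibitem{smeulders} B.~Smeulders. Testing a mixture model of single-peaked preferences. \emph{Mathematical Social Sciences}, 93, 2018.
\bibitem{sw} O.~Spanjaard and P.~Weng. Single-peakedness based on the net preference matrix: Characterization and algorithms. In \emph{COMSOC}, 2016.
\bibitem{walsh} T.~Walsh. Uncertainty in preference elicitation and aggregation. In \emph{AAAI}, 2007.
\end{thebibliography}

\end{document}
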